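# When Does an Optimal Basis Survive a Change in the Matrix of a Linear Program?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the matrix of a degenerate linear program moves in a direction that keeps the program solvable, every new optimal basis can be singular in the original matrix. This paper asks how singular the new bases must be, and for how many directions. For programs with bounded primal and dual optimality regions and nonzero optimal value, we determine the greatest nullity that a direction can force, the nullities forced with positive probability, and the probability that a current basis survives a Gaussian direction. We then characterize the programs in which every admissible direction has a surviving basis, assuming only that the optimal value is nonzero and that neither feasible region lies on a line through the origin. For directions of rank one, in any solvable program, a basis survives exactly when Mills' differential Lagrangian has a saddlepoint at a pair of extreme points.

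**Keywords:** linear programming, sensitivity analysis, degeneracy, compatible basis, optimal partition.

**Contents:** 1 Introduction · 2 Technical Background · 3 The Greatest Defect · 4 Typical Directions · 5 Directions of Rank One · 6 Examples · 7 Concluding Comments

## 1 Introduction

We work with the dual pair of linear programs

$$\min\{cx : x\ge 0,\ Ax\ge b\}\qquad \max\{yb : y\ge 0,\ yA\le c\},$$

where $A$ is $m\times n$, the *levels* $x$ and right-hand sides $b$ are columns, and the *prices* $y$ and costs $c$ are rows. We assume that an optimal solution exists, with value $z$. The rim $(b,c)$ stays fixed while the matrix changes to $A(\theta)=A+\theta\,\delta A$.

The direction $\delta A$ is *admissible* if the perturbed program has an optimal solution for all small $\theta>0$. It is *compatible* if some currently optimal basis remains optimal for all small $\theta>0$. Following Greenberg [10], we denote these two sets of directions by $\mathcal D$ and $\mathcal B$. When only the rim varies, every admissible direction is compatible [9]. For matrix variation, Greenberg gave two counterexamples, traced them to a singular submatrix that turns into a basis, and left open the relation between $\mathcal B$ and $\mathcal D$.

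We ask a quantitative question that contains this one: *How singular, in the original matrix, must the new optimal basis be?* The *defect* of a direction is the least nullity at $\theta=0$ of a basis that is optimal for all small $\theta>0$. Thus $\mathcal B$ consists of the directions of defect zero. If the defect is $k$, every new optimal basis has at least $k$ singular values that are $O(\theta)$, and it is at least $k$ pivots away from every basis of the original program.

Call the program *regular* if both optimality regions are bounded. For regular programs with $z\ne0$, we find the greatest defect (Theorem 1), the defects that occur with positive probability (Theorem 3), and the Gaussian measure of $\mathcal B$ (Theorem 4). Theorem 2 says exactly when $\mathcal B=\mathcal D$. It does not assume regularity, only that $z\neq0$ and that each feasible region contains two linearly independent points. Theorem 5 describes the compatible directions of rank one in every solvable program.

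The earlier results known to us start from a given basis or a given direction. Gal [7] and Freund [6] analyze the solution of an optimal basis under matrix changes, and Derval, Miftari, Ernst and Louveaux [4] certify its range even when it is degenerate. Jeroslow [11] and Filar, Altman and Avrachenkov [5] compute a basis that is optimal for all small $\theta>0$. The latter work is the closest to ours, since it classifies a given perturbation by whether some basis is singular at $\theta=0$; the resulting jumps in value are studied in [1]. It is NP-hard to extremize the optimal value over an interval of $\theta$ [3]. Here we start from the program and determine, over all directions, when singular bases are unavoidable.

## 2 Technical Background

Let $P,D$ be the feasible regions and $P^*,D^*$ the optimality regions. Write $s=Ax-b$ for the surpluses, $d=c-yA$ for the reduced costs, $\sigma(\cdot)$ for the support, and $\mathbf 1$ for a column of ones. "By symmetry" refers to replacing $(A,b,c,\delta A)$ with $(-A^T,-c^T,-b^T,-\delta A^T)$, which exchanges primal and dual.

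A *kernel* is a pair $K=(R,C)$ of row and column sets of equal size, called its *order*. (Square submatrices play this role for games in [15].) Its *rank* and *nullity* always refer to the unperturbed submatrix $A_{RC}$. It is a *basis* for a matrix $A'$ if $A'_{RC}$ is nonsingular. Its basic solution is then $x_C=(A'_{RC})^{-1}b_R$ and $y_R=c_C(A'_{RC})^{-1}$, with zeros elsewhere, and the basis is *optimal* if both are feasible.

Each kernel, singular or not, defines faces of the optimality regions:

$$X_K=\{x\in P^*:\sigma(x)\subseteq C,\ s_R=0\},\qquad Y_K=\{y\in D^*:\sigma(y)\subseteq R,\ d_C=0\}.$$

We call $K$ *tight* if both faces are nonempty. We call it *full* if they contain points with $\sigma(x)=C$ and $\sigma(y)=R$. The optimal bases are the nonsingular tight kernels.

Suppose $z\ne0$ and $K$ is tight. For $x\in X_K$ and $y\in Y_K$ we have $A_{RC}x_C=b_R$, $y_RA_{RC}=c_C$ and $y_RA_{RC}x_C=z$. Hence $b_R$, $c_C$ and $A_{RC}$ are nonzero, and

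$$\operatorname{rank}K=1\ \Longrightarrow\ A_{RC}=b_Rc_C/z. \tag{1}$$

Fix $\delta A\in\mathcal D$. Determinants and basic solutions are rational in $\theta$, so the set of optimal bases for $A(\theta)$ is the same for all small $\theta>0$. We call these kernels *emerging*, and $\operatorname{def}(\delta A)$ is their least nullity. A nonsingular emerging kernel is optimal at $\theta=0$ by continuity, so $\delta A\in\mathcal B$ if and only if $\operatorname{def}(\delta A)=0$.

The *differential Lagrangian* is $L(x,y)=-y\,\delta A\,x$. A *saddlepoint* is a pair in which $x$ minimizes $L(\cdot,y)$ over $P^*$ and $y$ maximizes $L(x,\cdot)$ over $D^*$. All saddlepoints have the same value, and their components are interchangeable. A saddlepoint is *basic* if $x$ and $y$ are both extreme points.

The first lemma below is classical [14, 16], and the second uses Mills' argument [13].

**Lemma 1** *If $P^*$ is bounded, some $\bar y\ge0$ satisfies $\bar yA<c$. If the program is regular, it is solvable for all $A'$ near $A$, with uniformly bounded optimality regions.*

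**Proof:** If there is no such $\bar y$, a theorem of the alternative gives $r\ge0$, $r\ne0$, with $Ar\ge0$ and $cr\le0$. This is a recession direction of $P^*$. In the regular case we also have $\bar x\ge 0$ with $A\bar x>b$, by symmetry. Both strict inequalities hold with a uniform margin for $A'$ near $A$, so the program is solvable. Each optimal $x$ satisfies $(c-\bar yA')x\le c\bar x-\bar yb$, which bounds it. Prices are bounded likewise. □

**Lemma 2** *Let $K$ be emerging, and suppose that $K$ is nonsingular or that the program is regular. Then the basic solution $(x(\theta),y(\theta))$ of $K$ converges, as $\theta\downarrow 0$, to a saddlepoint in $X_K\times Y_K$. In particular, $K$ is tight, and every compatible direction has a basic saddlepoint.*

**Proof:** The solution is rational and bounded, so it has a limit $(x,y)$, which lies in $X_K\times Y_K$. Let $z(\theta)$ be the perturbed optimal value. For $x'\in P^*$ and $y'\in D^*$,

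$$z\ge y(\theta)A(\theta)x'\ge z(\theta)-\theta L(x',y(\theta)),\qquad z\le y'A(\theta)x(\theta)\le z(\theta)-\theta L(x(\theta),y').$$

In the limit, $L(x,y')\le L(x',y)$ for all such $x',y'$, which is the saddlepoint property. If $K$ is nonsingular, $(x,y)$ is its basic solution at $\theta=0$. □

**Lemma 3** *Let $\delta A=pq$, with $p$ a column and $q$ a row. Suppose $qx$ takes both signs on $P^*$ and $yp$ takes both signs on $D^*$. Then $\delta A\in\mathcal D$, and the saddlepoints are the optimal pairs with $qx=yp=0$.*

**Proof:** Such pairs exist by convexity. They are feasible for every $\theta$, and they are saddlepoints with value zero. If $qx\ne0$, then $L(x,y')>0$ for some $y'\in D^*$, so $x$ belongs to no saddlepoint. The case $yp\ne0$ is symmetric. □

## 3 The Greatest Defect

Throughout this section, $z\ne0$. In a regular program only tight kernels can emerge, but a straight line cannot make every tight kernel the unique optimal basis. Call a tight kernel *attainable* if it is full or has rank at least 2, and define

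$$\kappa=\max\{\text{nullity of }K : K\text{ is attainable}\}.$$

A tight kernel of order 1 is full, so every optimal basis is attainable and $\kappa\geq 0$.

**Lemma 4** *If $z\neq 0$ and $K$ is attainable, there is an admissible direction for which $K$ is the only emerging kernel.*

**Proof:** Put $B=A_{RC}$. In the first part of the proof, $b,c,x,y$ stand for $b_R,c_C,x_C,y_R$.

If $K$ is full, choose $x>0$ from $X_K$ and $y>0$ from $Y_K$, and set $\xi=0$ and $\eta=0$. Otherwise choose any $x$ and $y$ from these faces. Since $B$ has rank at least 2, there is $\xi'>0$ such that $B\xi'$ is not a multiple of $b$. Set $\xi=\xi'-(c\xi'/z)x$, so that $Bx$ and $B\xi$ are independent. Define the row $\eta$ symmetrically. In either case,

$$c\xi=\eta b=0,\qquad x+\theta\xi>0,\qquad y+\theta\eta>0\quad\text{for small }\theta>0.$$

Let the columns of $V$ and the rows of $W$ be bases of the right and left null spaces of $B$. The columns of $V$, together with $x$ and with $\xi$ if it is nonzero, are independent. So there is a matrix $Z$ with $ZV=I$ and $Zx=Z\xi=0$. Likewise there is $U$ with $WU=I$ and $yU=\eta U=0$. (If $B$ is nonsingular, read $UZ=0$.) Define

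$$E=UZ-\frac{(B\xi)c+b(\eta B)}{z},\qquad \gamma=\frac{\eta B\xi}{z}.$$

Direct multiplication gives

$$Ex=-B\xi,\qquad E\xi=-\gamma b,\qquad yE=-\eta B,\qquad \eta E=-\gamma c,\qquad WEV=I.$$

The matrix $B+\theta E$ is nonsingular for small $\theta>0$. Otherwise, a limit $v$ of unit null vectors would satisfy $Bv=0$ and $WEv=0$, contrary to $WEV=I$. By the first four identities, its primal and dual solutions are

$$x(\theta)=\frac{x+\theta\xi}{1-\gamma\theta^2}>0,\qquad y(\theta)=\frac{y+\theta\eta}{1-\gamma\theta^2}>0.$$

Now return to the whole matrix. Set $\delta A_{RC}=E$, $\delta A_{iC}=Mx^T$ for $i\notin R$, and $\delta A_{Rj}=-My^T$ for $j\notin C$, with zeros elsewhere. For these $i$ and $j$,

$$s_i(\theta)=s_i+\theta\,(A_{iC}\xi+M\|x\|^2)+O(\theta^2),\qquad d_j(\theta)=d_j+\theta\,(M\|y\|^2-\eta A_{Rj})+O(\theta^2).$$

Fix $M$ large. Then all of these are positive for small $\theta>0$. So $K$ is an optimal basis that is primal and dual nondegenerate, and it is therefore the only one. □

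**Lemma 5** *Let $z\neq0$ and let $K$ be tight with rank one. Suppose no point of $X_K$ has support $C$. Then for each $x\in X_K$ there is a row $l\notin R$ such that $s_l=0$ and $A_{lC}$ is not a multiple of $c_C$.*

**Proof:** Let $\xi=\mathbf 1_C-(c\mathbf 1_C/z)x$, where $\mathbf 1_C$ is the indicator vector of $C$. Then $c\xi=0$. If there is no such $l$, then by (1) every row with zero surplus annihilates $\xi$. For small $\varepsilon>0$, the point $x+\varepsilon\xi$ then lies in $X_K$ and has support $C$, a contradiction. □

**Theorem 1** *In a regular program with $z\ne0$, the greatest defect of any direction is $\kappa$.*

**Proof:** Lemma 4 gives a direction of defect $\kappa$. For the upper bound, fix $\delta A$ and let $K=(R,C)$ be an emerging kernel of least nullity. It is tight by Lemma 2. If it is attainable, we are done. Otherwise it has order $k\ge2$ and nullity $k-1$, and it is not full. By symmetry, assume that no point of $X_K$ has support $C$. We construct an attainable kernel of nullity $k-1$.

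Let $(x,y)$ be the limit of the basic solution of $K$. By (1), the equation $A(\theta)_{RC}\,x_C(\theta)=b_R$ shows that $\delta A_{RC}\,x_C(\theta)$ is a multiple of $b_R$. So is $A(\theta')_{RC}\,x_C(\theta)$ for every small $\theta'>0$, and therefore $x(\theta)$ is a multiple of $x(\theta')$. Thus all the $x(\theta)$ are multiples of their nonzero limit $x$. Since $\sigma(x)\neq C$, some $j\in C$ has $x_j(\theta)=0$ for all small $\theta$.

Fix a small $\theta>0$. Consider the ray of price vectors $y'$, supported on $R$, that solve

$$y'_R\,A(\theta)_{RC}=c_C-t\,\mathrm e_j,\qquad t\ge0,$$

where $\mathrm e_j$ is a unit row vector. Because $x_j(\theta)=0$, each has objective value $cx(\theta)$. By Lemma 1, the ray must be blocked by a price $y'_i$ with $i\in R$, or by a reduced cost $d_{j'}$ with $j'\notin C$. This is a dual simplex pivot on a variable at zero level. It yields another optimal basis for $A(\theta)$, either $(R-i,\,C-j)$ or $(R,\,C-j+j')$.

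The new kernel is emerging, so it is tight and has rank at least one. By the choice of $K$, its nullity is at least $k-1$. It must therefore be $(R,\,C-j+j')$, with rank one. Now (1) gives $A_{Rj'}=b_Rc_{j'}/z$, so $d_{j'}=0$ at $y$.

Let $l$ be the row that Lemma 5 provides for $x$. The pair $(x,y)$ shows that $(R+l,\,C+j')$ is tight. Its rows in $R$ are multiples of $c_{C+j'}$, not all zero, and row $l$ is not such a multiple. It has order $k+1$ and rank 2, so it is attainable with nullity $k-1$. □

**Theorem 2** *Suppose $z\ne0$ and each of $P$ and $D$ contains two linearly independent points. Then $\mathcal B=\mathcal D$ if and only if both of the following hold:*

1. *the program is regular;*
2. *every singular tight kernel has order 2 and is not full.*

*For regular programs, the assumption on $P$ and $D$ is unnecessary.*

**Proof:** First let the program be regular. By Theorem 1, we must show that condition 2 is equivalent to $\kappa=0$. A singular kernel of order 2 that is not full is unattainable, so condition 2 implies $\kappa=0$.

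Conversely, let $K=(R,C)$ violate condition 2. If $K$ is attainable, then $\kappa>0$. Otherwise $K$ has rank one and order $k\ge3$, and it is not full. By symmetry, Lemma 5 applies and gives $x\in X_K$ and a row $l$. By (1), the face $Y_K$ is cut out of the $(k-1)$-dimensional affine space $\{y_R:y_Rb_R=z\}$ by the inequalities $y_i\ge0$ for $i\in R$ and $d_j\ge0$ for $j\notin C$. At an extreme point of $Y_K$, one of these holds with equality.

- If $y_i=0$, then $(R-i+l,\,C)$ is tight, with order $k$. Its rank is 2, since $yb=z$ forces $b_{R-i}\neq 0$.
- If $d_j=0$, then $(R+l,\,C+j)$ is tight, with order $k+1$ and rank 2 or 3.

Either kernel is singular and attainable, so $\kappa>0$.

Now suppose the program is not regular. By symmetry, let $D^*$ be unbounded. We give an admissible direction with no basic saddlepoint, which is incompatible by Lemma 2.

If $P^*=\{x^0\}$, choose $x^1\in P$ independent of $x^0$, and choose $q$ with $qx^0=-1$ and $qx^1=0$. Let $\delta A=\mathbf 1q$. For small $\theta$, both $x^1$ and the vector $\bar y$ of Lemma 1 remain feasible, so $\delta A\in\mathcal D$. But $L(x^0,y)=y\mathbf 1$ is unbounded above on $D^*$, so there is no saddlepoint.

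If $P^*$ has two distinct points, they are linearly independent, because $cx=z\ne0$ at both. So some $q$ takes both signs on $P^*$. After a small change in $q$, it also vanishes at no extreme point of $P^*$. Likewise, choose $p$ so that $yp$ takes both signs on $D^*$. By Lemma 3, $pq$ is admissible and has no basic saddlepoint. □

**Corollary 2.1** *Deciding whether $\mathcal B=\mathcal D$ for a regular rational program with $z\ne0$ is coNP-complete, even when the primal solution is unique.*

**Proof:** A kernel that violates condition 2 can be verified by linear programming. For hardness we use Khachiyan's theorem [12]: it is NP-hard to decide whether some $n-1$ of given vectors $a_1,\dots,a_N\in\mathbb Q^{n-1}$ are linearly dependent. We may assume that $N\ge n\ge3$ and that every $n-1$ of the first $n$ vectors are independent. After sign changes, these $n$ vectors have a linear dependence with positive coefficients.

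Identify $\mathbb Q^{n-1}$ with the rows in $\mathbb Q^n$ whose entries sum to zero, and put $a_0=0$. Let $c=\mathbf 1^T$, and impose $(c+a_i)x\ge n$ for $i=0,\dots,N$. Then $z=n$, $P^*=\{\mathbf 1\}$, and $D^*$ lies in the unit simplex.

The tight kernels consist of all $n$ columns and a set $R$ of $n$ rows with $0\in\operatorname{conv}\{a_i:i\in R\}$. The row space of such a kernel contains $c$, so it is singular exactly when these $a_i$ fail to span $\mathbb Q^{n-1}$. In that case $n-1$ of the given vectors are dependent. Conversely, $n-1$ dependent vectors together with $a_0$ give a singular tight kernel of order $n\geq 3$. Now apply Theorem 2. □

## 4 Typical Directions

Although $\kappa$ is hard to compute, the defects of typical directions can be read from an interior solution. Its optimal partition defines the *active submatrix* [10], formed by the rows with positive price and the columns with positive level. If this is $m'\times n'$ with rank $r'$, then $\dim P^*=n'-r'$ and $\dim D^*=m'-r'$. Define

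$$\mu=\min\{\dim P^*,\dim D^*\}=\min\{m',n'\}-r'.$$

**Lemma 6** *Let the program be regular with $z\ne0$. For almost every $\delta A$, if a kernel of nullity $r$ emerges with limit $(x,y)$, then $x$ and $y$ lie in the relative interiors of $r$-dimensional faces of $P^*$ and $D^*$.*

**Proof:** It suffices to treat one tight kernel $K$ with $r\ge1$, and by symmetry only $x$. Let $V$ and $W$ be null space bases as in Lemma 4, and put $E=\delta A_{RC}$. Fix $x^0\in X_K$, and restrict level vectors to $C$. Then $X_K=\{x^0+V\lambda:\lambda\in\Lambda\}$ for a polyhedron $\Lambda\subseteq\mathbb R^r$.

If $K$ emerges, multiplying its primal equations by $W$ gives $WEx(\theta)=0$. So the limit $x=x^0+V\lambda$ satisfies

$$(WEV)\lambda=-WEx^0. \tag{2}$$

Since $b_R\ne0$, the columns of $[V\ x^0]$ are independent, and the linear map $E\mapsto(WEV,\,WEx^0)$ is onto. The boundary of $\Lambda$ in $\mathbb R^r$ has measure zero. By Fubini's theorem, for almost every $E$ the system (2) has a unique solution, and this solution is not on that boundary. If $K$ emerges for such an $E$, then $\lambda$ is interior to $\Lambda$. Hence $X_K$ has dimension $r$ and contains $x$ in its relative interior. □

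The next proof constructs a game with a prescribed solution, an idea that goes back to [2].

**Theorem 3** *In a regular program with $z\ne0$, the directions of defect $k$ have positive measure if and only if $0\le k\le\mu$.*

**Proof:** By Lemma 6, almost every defect is at most $\mu$. Given $k\le\mu$, choose $k$-dimensional faces $F$ of $P^*$ and $G$ of $D^*$, with relative interior points $x^0$ and $y^0$. Let $\alpha$ be an affine function that is nonnegative on $P^*$ and vanishes there exactly on $F$. Let $u_1,\dots,u_k$ be affine functions that give coordinates on $F$ with origin $x^0$. Define $\beta,v_1,\dots,v_k$ in the same way for $G$.

Because $cx/z=1$ on $P^*$ and $yb/z=1$ on $D^*$, these affine functions agree there with linear ones. So some direction has the differential Lagrangian

$$L_0(x,y)=\alpha(x)-\beta(y)+\sum_{i=1}^k u_i(x)v_i(y).$$

The pair $(x^0,y^0)$ is a saddlepoint of $L_0$ with value zero. If $(x,y)$ is any saddlepoint, so is $(x,y^0)$, and hence $\alpha(x)=0$. Then $L_0(x,\cdot)\le0$ on $G$ forces every $u_i(x)=0$, so $x=x^0$. Likewise $y=y^0$.

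By compactness, for all nearby directions every saddlepoint $(x,y)$ is near $(x^0,y^0)$. Then $L(\cdot,y)$ is close to $\alpha$ on the polytope $P^*$, so its minimizers lie in $F$. Hence $x$ is in the relative interior of $F$. By Lemmas 2 and 6, almost all of these directions have defect $k$. □

**Corollary 3.1** *In a regular program with $z\ne0$, almost every direction is compatible if and only if the active submatrix has full row rank or full column rank.*

The measure of $\mathcal B$ has an exact expression, in which the two optimality regions enter separately. For a standard normal row $g$, let $x(g)$ be the almost surely unique minimizer of $gx$ over $P^*$. For a standard normal column $h$, let $y(h)$ be the maximizer of $yh$ over $D^*$. Let $\varphi$ be the standard normal density.

**Theorem 4** *Let the program be regular with $z\ne0$, and let $\delta A$ have independent standard normal entries. Then $g\,x(g)/\|x(g)\|$ and $y(h)\,h/\|y(h)\|$ have densities $f_P$ and $f_D$, and*

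$$\Pr\{\delta A\in\mathcal B\}=\int_{-\infty}^{\infty}\frac{f_P(t)\,f_D(t)}{\varphi(t)}\,dt .$$

**Proof:** Almost surely, $L(\cdot,y)$ has a unique minimizer for every extreme point $y$, and $L(x,\cdot)$ has a unique maximizer for every extreme point $x$. A basic saddlepoint is then the only saddlepoint, by interchangeability. By Lemmas 2 and 6, $\delta A$ is almost surely compatible exactly when it has a basic saddlepoint. The required probability is therefore the sum, over pairs of extreme points, of the probability that the pair is a saddlepoint.

Fix such a pair, and let $\hat x,\hat y$ be the corresponding unit vectors. Put $g=-\hat y\,\delta A$ and $h=-\delta A\,\hat x$. These are standard normal vectors, and they are conditionally independent given $t=g\hat x=\hat yh$. Indeed, after rotating $\hat x$ and $\hat y$ to coordinate vectors, they are a row and a column of a Gaussian matrix, with common entry $t$. Almost surely, the pair is a saddlepoint exactly when $x(g)=x$ and $y(h)=y$. This has probability $\int\varphi\,a_xa_y\,dt$, where

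$$a_x(t)=\Pr\{x(g)=x\mid g\hat x=t\},\qquad a_y(t)=\Pr\{y(h)=y\mid \hat yh=t\}.$$

These definitions also show that the densities exist, with $f_P=\varphi\sum_xa_x$ and $f_D=\varphi\sum_ya_y$. Summing over the pairs gives the formula. □

## 5 Directions of Rank One

Classical range analysis treats directions $\delta A=pq$ [7, 10]. For these, the necessary condition of Lemma 2 is also sufficient, with no assumption on regularity or on $z$. We need a form of the rim compatibility theorem [9] in which the extreme points are prescribed.

**Lemma 7** *Let the extreme point $x^0$ minimize $\delta c\,x$ over $P^*$, and let the extreme point $y^0$ maximize $y\,\delta b$ over $D^*$. Then some basis with solution $(x^0,y^0)$ is optimal for the rim $(b+t\,\delta b,\ c+t\,\delta c)$ for all small $t\ge0$.*

**Proof:** Choose $g$ and $h$ so that $x^0$ uniquely minimizes $gx$ over $P$ and $y^0$ uniquely maximizes $yh$ over $D$. Fix $\varepsilon>0$, and put $c(t)=c+t(\delta c+\varepsilon g)$ and $b(t)=b+t(\delta b+\varepsilon h)$.

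Along each edge of $P$ leaving $x^0$, either $cx$ increases, or $cx$ is constant and $(\delta c+\varepsilon g)x$ increases. So for small $t>0$, $x^0$ uniquely minimizes $c(t)x$ over $P$. Likewise $y^0$ uniquely maximizes $y\,b(t)$ over $D$. By duality, the program with rim $(b(t),c(t))$ is both primal and dual feasible.

One basis $K$ is optimal for this rim along a sequence $t\downarrow0$, and hence also at $t=0$. Primal feasibility of $K$ depends only on the right-hand side, and dual feasibility only on the costs. So, along the sequence, $K$ is optimal for $(b,c(t))$ and for $(b(t),c)$. Its solution for the original rim is therefore $(x^0,y^0)$.

Each primal or dual variable of this basic solution that is zero has a nonnegative rate of change along $(\delta b+\varepsilon h,\ \delta c+\varepsilon g)$. One basis serves for a sequence $\varepsilon\downarrow0$. For that basis, the corresponding rates along $(\delta b,\delta c)$ are nonnegative too. □

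**Theorem 5** *In any program with an optimal solution, $\delta A=pq$ is compatible if and only if its differential Lagrangian has a basic saddlepoint.*

**Proof:** Necessity is in Lemma 2. Let $(x^0,y^0)$ be a basic saddlepoint, and put $u=qx^0$ and $w=y^0p$. The saddlepoint conditions are the hypotheses of Lemma 7 for $\delta b=-up$ and $\delta c=-wq$. Let $K=(R,C)$ be the resulting basis, and let $(x(t),y(t))$ be its solution for the changed rim. With $\alpha=q_CA_{RC}^{-1}p_R$, we have

$$q\,x(t)=u(1-t\alpha),\qquad y(t)\,p=w(1-t\alpha).$$

Take $t=\theta/(1+\theta\alpha)$, so that $\theta(1-t\alpha)=t$. Then

$$A(\theta)x(t)-b=Ax(t)-(b+t\,\delta b),\qquad c-y(t)A(\theta)=(c+t\,\delta c)-y(t)A.$$

The matrix change and the rim change thus give the same surpluses and reduced costs. For small $\theta$, $K$ is still a basis, so it is optimal for $A(\theta)$. □

**Corollary 5.1** *In a regular program, $pq$ is compatible unless $qx$ takes both signs on $P^*$ and $yp$ takes both signs on $D^*$. In particular, every direction confined to one row or one column is compatible.*

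**Proof:** By symmetry and a change of signs, let $qx\ge0$ on $P^*$. Take an extreme point $y^0$ that minimizes $yp$, and then an extreme point $x^0$ that maximizes $(y^0p)(qx)$. They form a basic saddlepoint. □

The one-column counterexample in [10, Example 5] therefore depends on having an unbounded optimality region.

**Corollary 5.2** *Deciding whether a direction of rank one is compatible is NP-complete, even for regular programs.*

**Proof:** A basic saddlepoint can be verified by linear programming. Take a subset sum instance with positive integers $w_1,\dots,w_n$ and target $0<T<\sum w_j$. Minimize $x_0$ subject to $x\ge0$, three copies of $x_0\ge1$, and $-x_j\ge-1$ for $j=1,\dots,n$. Then $P^*=\{1\}\times[0,1]^n$, and $D^*$ is the unit simplex in the first three prices.

Let $p=(1,-1,0,\dots,0)^T$ and $q=(-T,w_1,\dots,w_n)$. The third extreme point of $D^*$ has $yp=0$. By Lemma 3 and Theorem 5, $pq$ is compatible exactly when some extreme point of $P^*$ has $\sum w_jx_j=T$. □

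## 6 Examples

**Example 1** Let all entries of $A$, $b$ and $c$ equal 1. The optimality regions are unit simplices, and $\kappa=\mu=\min\{m,n\}-1$. If $\Phi$ is the normal distribution function, then $f_P=n\varphi(1-\Phi)^{n-1}$ and $f_D=m\varphi\,\Phi^{m-1}$. Theorem 4 gives

$$\Pr\{\delta A\in\mathcal B\}=\frac{m!\,n!}{(m+n-1)!}.$$

This is Goldman's probability that a random matrix has a saddlepoint [8], which Theorem 4 extends, in the Gaussian case, from simplices to polytopes. For $m=n=2$ we have the program of [10, Example 4], and one third of all directions are incompatible. For $m=n=10$, only about one direction in $10^4$ is compatible.

**Example 2** Minimize $\sum_j x_j$ subject to $n$ copies of $\sum_jx_j\ge n$ and the $n$ rows $x_j\ge1$. The primal solution is unique, so $\mu=0$. Almost every direction is compatible, and so is every direction of rank one. Yet the repeated rows form a full kernel of rank one, so $\kappa=n-1$.

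For $n=2$, the direction with rows $(1,-1)$, $(-1,1)$, $(1,1)$, $(1,1)$ makes this kernel the only optimal basis, with $x=\mathbf 1$ and $y=(\frac12,\frac12,0,0)$. This direction has a basic saddlepoint, because $P^*$ is a point and $D^*$ is bounded. So Theorem 5 fails for rank two.

**Example 3** The exception for order 2 in Theorem 2 does occur. Let $b$ and $c$ consist of ones, and let

$$A_\varepsilon=\begin{pmatrix}1+\varepsilon^2&1-\varepsilon\\ 1-\varepsilon^2&1+\varepsilon\\ 1+2\varepsilon&0\end{pmatrix}.$$

For $A=A_0$, the only primal solution is $(1,0)^T$, and $D^*$ is the unit simplex. The only singular tight kernel is formed by the first two rows. It has order 2 and is not full, so $\mathcal B=\mathcal D$.

For small $\varepsilon>0$, however, that kernel is the only optimal basis for $A_\varepsilon$. Its solution is $x=(1,\varepsilon)^T/(1+\varepsilon)$ and $y=(\frac12,\frac12,0)$, with $s_3>0$. Thus some basis survives along every straight line from $A$, while none survives along this parabola.

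**Example 4** In the electricity model of [10, Section 5], $z=516$, the primal solution is unique with four positive levels, and $D^*$ is a segment on which all five prices are positive. A tight kernel therefore has all five rows, the four active columns, and one of the two coal activities. Both choices are nonsingular. By Theorem 2, every direction of change in all thirty matrix entries is compatible with one of these two bases.

## 7 Concluding Comments

For a regular program with $z\ne0$, two numbers describe the gap between $\mathcal B$ and $\mathcal D$. The rank deficiency $\mu$ of the active submatrix governs typical directions, and an interior solution supplies it. The number $\kappa$ governs the worst direction, and it is hard even to tell whether it is zero.

Theorems 1 to 4 do not cover $z=0$, where the answer is different. If $b\le0\le c$, the basis of surplus variables is optimal for every matrix, whether or not the program is regular. We have not determined the greatest defect of a program that is not regular. We have also allowed every entry of $A$ to change, so the corresponding questions for directions that preserve the zeros of $A$ remain open.
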